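# An Exact Algorithm for the E-Model with Many Normal Chance Constraints: Second-Order Cone Programming in Polynomially Many Arithmetic Operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper treats the E-model with any number of individual normal chance constraints, each of probability level at least 1/2. Its deterministic equivalent is a general second-order cone program. When the data of that program are rational, we decide feasibility and boundedness, and compare the optimal value with a given rational number, exactly and in polynomially many unit-cost arithmetic operations. No constraint qualification is assumed. In the bit model, exact second-order cone feasibility is therefore polynomial-time equivalent to PosSLP, the problem of testing the sign of an integer given by an arithmetic circuit. Both results follow from an approximation algorithm whose operation count is polynomial in the dimensions and in the double logarithms of the inverse accuracy and of a bound on the data and the solution.

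## 1. Introduction

Chance constraints go back to Charnes and Cooper [4]. Ishii, Shiode, Nishida and Iguchi [10] gave a finite algorithm for an E-model with one such constraint. They treated the standard deviation of the random row as a parameter of a quadratic program and searched for its correct value. They left algorithms for more general models as a problem.

With many random rows the model is a general second-order cone program. Interior-point methods [13] approximate it at a cost that grows with $\log(1/\epsilon)$, but an exact decision may need a doubly exponentially small $\epsilon$. The published exact methods that we know use real algebraic geometry and take exponentially many operations in general [3, 15]. An exact dual is available [9], and feasibility lies in the counting hierarchy [12]. Tarasov and Vyalyi [17] showed that the problem is at least as hard as comparing numbers given by arithmetic circuits. We prove that it is no harder.

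Our algorithm has a local and a global part. The local part follows a proximal path [16]. It uses derivative bounds of the kind introduced in [13] and takes long steps between a few critical scales, in the spirit of [18]. Like Chubanov's basic procedure [5], it ends by naming one coordinate of the solution that is small.

The global part adapts the recursive market in OpenAI's strongly polynomial algorithm for linear programming [14], as described in [11]; see also [6]. From that work we take agents who guess a few coordinates and a threshold, prices that balance their bets, investment in recursive calls, and order statistics of the returned values. That market receives a sign for every coordinate, whereas our local part supplies only one index. We therefore modify it and give a full proof.

Section 2 states the problem and the results. Section 3 introduces a subsidiary problem with two parameters per constraint. Sections 4 and 5 give the local and global algorithms, and Section 6 combines them. Section 7 gives an example and recalls the lower bound. Section 8 lists the remaining questions.

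## 2. Problem Formulation

Consider

$$\text{P:}\quad \text{Maximize } E(\tilde c^Tx)\quad\text{subject to}\quad \mathrm{Prob}\{a_i^Tx\le b_i\}\ge\alpha_i,\quad i=1,\dots,m.$$

Here $x\in\mathbb R^n$, $1/2\le\alpha_i<1$, and each $(a_i,b_i)$ is jointly normal. Singular covariance matrices are allowed, so ordinary linear constraints are included.

Let $K_i$ be the standard normal quantile of order $\alpha_i$, and let $V_i$ be $K_i^2$ times the covariance matrix of $(a_i,-b_i)$. Put
$$c=E(\tilde c),\qquad \ell_i(x)=E(a_i^Tx-b_i),\qquad v_i(x)=(x^T,1)V_i(x^T,1)^T.$$
Standardizing $a_i^Tx-b_i$ gives the equivalent problem

$$\text{P}':\quad \text{Maximize } c^Tx\quad\text{subject to}\quad g_i(x):=\sqrt{v_i(x)}+\ell_i(x)\le0,\quad i=1,\dots,m.$$

Every second-order cone program has this form. The *data* are $c$, the positive semidefinite matrices $V_i$, and the coefficient vectors of the $\ell_i$. An *operation* is an exact addition, subtraction, multiplication, division or comparison, or a bit operation. Norms are Euclidean or spectral, $\log$ is the natural logarithm, and $C$ denotes absolute constants.

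**Theorem 1.** Let $M=2^{2^\kappa}$ for a positive integer $\kappa$, and let the data be real, with norms at most $M$. A deterministic algorithm computes a point $x$ in $(n+m+\kappa)^{O(1)}$ operations, with the following property. If $x'$ is any feasible point of P′ with $\|x'\|\le M$, then
$$\max_i g_i(x)\le 1/M,\qquad c^Tx\ge c^Tx'-1/M.$$

**Theorem 2.** Let the data and a number $\mu$ be rational, given in binary or by arithmetic circuits, with total length $L$. In $L^{O(1)}$ operations one can decide whether P′ is feasible, whether its supremum is finite, and whether that supremum is less than, equal to or greater than $\mu$.

PosSLP asks whether an integer computed from 1 by a given circuit over $+,-,\times$ is positive [1].

**Corollary.** In the bit model, feasibility of second-order cone programs with rational data is polynomial-time Turing equivalent to PosSLP.

## 3. Subsidiary Problem P(R, λ) and Its Relation to P′

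Increasing $M$ only strengthens the conclusion of Theorem 1. We may therefore assume $M\ge100(n+m)$ and $M\ge2^{Cm^4}$ for a large constant $C$. Put $\delta=M^{-5}$, $\sigma=\delta^3$ and
$$f(x)=-c^Tx+\frac\delta2\|x\|^2,\qquad G_i(x,R_i)=\frac{v_i(x)+\sigma^2}{2R_i}+\frac{R_i}2+\ell_i(x).$$
The function $G_i$ is jointly convex for $R_i>0$. Its minimum over $R_i$ is $\hat g_i=\sqrt{v_i+\sigma^2}+\ell_i$, and $g_i\le\hat g_i\le g_i+\sigma$. Thus $R_i$ plays the part of the parameter $R$ in [10].

For a positive vector $y=(R,\lambda)$ of dimension $d=2m$, define

$$\text{P}(R,\lambda):\quad \underset{x}{\text{Minimize}}\quad \mathcal L=f(x)+\sum_i\lambda_iG_i(x,R_i)+\sigma\sum_i\left(\log\lambda_i-\frac{\lambda_i^2}2\right).$$

Its solution $x(y)$ is found from one linear system. Its value $H(y)$ is convex in $R$ and concave in $\lambda$. Hence
$$T=(T_R,T_\lambda)=(\nabla_RH,-\nabla_\lambda H)$$
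is monotone on the positive orthant. The first derivatives of $H$ are those of $\mathcal L$ at $x(y)$. So $T$ and its Jacobian are rational functions that can be evaluated in polynomially many operations.

**Property 1.** $T$ has a zero $y^*\in[M^{-50},M^{50}]^d$.

*Proof:* Let $\chi(t)=\max_{\lambda>0}\{\lambda t+\sigma(\log\lambda-\lambda^2/2)\}$. This function is smooth, convex and increasing. Its derivative $\lambda=\chi'(t)$ satisfies $\lambda-1/\lambda=t/\sigma$, so $\lambda^{\pm1}\le1+|t|/\sigma$.

Each $\hat g_i$ is $2M$-Lipschitz, and $|\hat g_i(0)|\le2M$. Thus $f+\sum_i\chi(\hat g_i)$ is $\delta$-strongly convex, and its gradient at 0 has norm at most $M^{18}$. Its minimizer satisfies $\|x^*\|\le M^{23}$. Put $R_i^*=\sqrt{v_i(x^*)+\sigma^2}$ and $\lambda_i^*=\chi'(\hat g_i(x^*))$. These numbers lie in the stated range, and all first derivatives of $\mathcal L$ vanish at $(x^*,R^*,\lambda^*)$. □

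**Property 2.** The point $x=x(y)$ has the property required in Theorem 1 whenever
$$(1+\|y\|)\,\|T(y)\|\le\sigma.\tag{3.1}$$

*Proof:* Let $x'$ be feasible with $\|x'\|\le M$, and put $R_i'=\sqrt{v_i(x')+\sigma^2}$. Then $\|R'\|\le M^3$ and $G_i(x',R_i')\le\sigma$. Convexity in $(x,R)$ gives
$$f(x)+\sum_i\lambda_iG_i(x,R_i)+T_R^T(R'-R)\le f(x')+\sigma\sum_i\lambda_i.$$
Substitute $G_i(x,R_i)=\sigma\lambda_i-\sigma/\lambda_i-(T_\lambda)_i$ and use $2\lambda_i\le\lambda_i^2+1$. We obtain
$$f(x)+\tfrac\sigma2\|\lambda\|^2\le f(x')+\sigma(\tfrac32m+1+M^3)\le f(x')+\delta.$$
This implies $c^Tx\ge c^Tx'-1/M$. Since $f(x)\ge-M^2/(2\delta)$ and $f(x')+\delta\le M^2/(2\delta)$, it also implies $\sigma\|\lambda\|\le\sqrt2M\delta$. Hence $g_i(x)\le G_i(x,R_i)\le\sigma\lambda_i+\sigma\le1/M$. □

Fix a positive trial parameter $\hat y$. With $\circ$ denoting the coordinatewise product, put
$$\hat T(u)=\hat y\circ T(\hat y\circ u),\qquad J=D\hat T,\qquad \Omega=\{u:\|u-\mathbf 1\|\le1/2\}.$$
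At a point $u$, define the seminorm $|h|=(h^TJ(u)h)^{1/2}$.

**Property 3.** For $u\in\Omega$ and all $k,h,h'$,
$$|k^TD^2\hat T(u)[h,h']|\le4\big(\|k\|\,|h|\,|h'|+|k|\,\|h\|\,|h'|+|k|\,|h|\,\|h'\|\big).\tag{3.2}$$

*Proof:* Write $v_i+\sigma^2=\|w_i\|^2$ with $w_i$ affine. Let $(R,\lambda)=\hat y\circ u$, $x_0=x(R,\lambda)$ and $\rho_i=\lambda_i/R_i$. A displacement $h$ of $u$ multiplies $R_i$ by $1+\alpha_i$ and $\lambda_i$ by $1+\beta_i$, where $|\alpha_i|,|\beta_i|\le2\|h\|$.

For $x=x_0+\Delta$, put $\omega_i=w_i(x)-(1+\alpha_i)w_i(x_0)$, which is linear in $(\Delta,\alpha)$. Up to terms that are affine in $\beta$ and affine in $(\Delta,\alpha)$, the function $\mathcal L$ equals
$$\frac\delta2\|\Delta\|^2+\sum_i\frac{\rho_i}2\,\frac{1+\beta_i}{1+\alpha_i}\,\|\omega_i\|^2+\sigma\sum_i\Big(\log(1+\beta_i)-\frac{\lambda_i^2\beta_i^2}2\Big).$$

Let $\Delta(h)$ be the linear part of the minimizing $\Delta$, and evaluate $\omega_i$ there. Apply $\Delta\cdot\partial_\Delta+\alpha\cdot\partial_\alpha-\beta\cdot\partial_\beta$ to the quadratic part of $\mathcal L$. Its $\Delta$-derivative vanishes at $\Delta(h)$, and the bilinear terms cancel. Therefore
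$$|h|^2=\delta\|\Delta(h)\|^2+\sum_i\rho_i\|\omega_i\|^2+\sigma\sum_i(1+\lambda_i^2)\beta_i^2.$$

Using $\Delta(h)$ in place of the true minimizer changes the value only in fourth order. So $\hat H(u)=H(\hat y\circ u)$ satisfies
$$D^3\hat H[h,h,h]=3\sum_i\rho_i(\beta_i-\alpha_i)\|\omega_i\|^2+2\sigma\sum_i\beta_i^3.$$
Polarization and the Cauchy–Schwarz inequality bound $|D^3\hat H[k,h,h']|$ by the right side of (3.2).

Passing from $\nabla\hat H$ to $\hat T$ reverses the sign of the $\lambda$-part of $k$. This preserves $|k|$, because $J+J^T$ is block diagonal. □

## 4. Algorithm 1 for Testing a Trial Parameter

Let $\hat y\in[M^{-102},M^{102}]^d$, and put $\Theta=M^C$ for a large integer constant $C$. The matrix that determines $x(y)$ is at least $\delta I$. We may therefore assume that, for $u\in\Omega$, both $\|\hat T(u)\|$ and $\|J(u)\|$ are at most $\Theta$, and that $\|\hat T(u)\|\le1/\Theta$ implies (3.1) for $y=\hat y\circ u$.

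Put $\eta=\Theta^{-3}$ and $\varrho=c_0/d$, where $c_0$ is a small positive rational constant. Define
$$F_s(u)=e^s\hat T(u)+u-\mathbf 1.$$

**[Algorithm 1]**

*Step 1:* Set $s\leftarrow s_0:=-4\log\Theta$ and $u\leftarrow\mathbf 1$.

*Step 2:* If $\|u-\mathbf 1\|\ge\varrho/5$, return the vector $\zeta=-e^s\hat T(u)$. Otherwise, if $s=\log\Theta$, return $y=\hat y\circ u$.

*Step 3:* For every integer $j\ge0$ with $s'=s+2^j\log2\le\log\Theta$, apply $C\kappa$ Newton steps for $F_{s'}$, starting at $u$. Abandon the trial if an iterate leaves $\Omega$. Accept its result $u'$ if $\|F_{s'}(u')\|\le\eta$ and $\|u'-\mathbf 1\|\le\varrho$. Replace $(s,u)$ by the accepted pair with the largest $s'$, and go to Step 2.

Every value of $e^s$ used is a power of two, and $\|F_s(u)\|\le\eta$ always holds in Step 2.

For the analysis we use the local norm at $u$,
$$\|h\|_s^2=h^TDF_s(u)h=\|h\|^2+e^s|h|^2.$$
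By (3.2),
$$|k^TD^2F_s[h,h']|\le12\|k\|_s\|h\|_s\|h'\|_s.\tag{4.1}$$
In particular, for fixed $s$, the local norm changes by a factor of at most $e^{6l}$ along a curve in $\Omega$ of local length $l$.

**Property 4.** Let $F_s(\bar u)=0$ with $\|\bar u-\mathbf 1\|\le1/4$, and take local norms at $\bar u$. If $\|u-\bar u\|_s\le1/100$, the next Newton iterate satisfies $\|u^+-\bar u\|_s\le10\|u-\bar u\|_s^2$.

*Proof:* Let $h=u-\bar u$. By (4.1), the local norm $a(t)$ of $h$ at $\bar u+th$ satisfies $|a'|\le6a^2$. So all local norms on this segment are within a factor $1.1$ of the norm at $\bar u$. We have
$$DF_s(u)(u^+-\bar u)=\int_0^1t\,D^2F_s(\bar u+th)[h,h]\,dt.$$
Take the inner product with $u^+-\bar u$ and apply (4.1). The resulting constant is $6(1.1)^5<10$. □

The matrix $DF_s$ is always invertible. Hence a path $u(s)$ of zeros starts at $\mathbf 1$ for $s=-\infty$ and continues while it remains inside $\Omega$. Let $s_1$ be the first time at which $\|u(s)-\mathbf 1\|=\varrho/2$ or $s=\log\Theta$.

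**Property 5.** There is a set $\mathcal E$ of $O(d^2)$ points, containing $s_0$ and $s_1$, such that
$$\|\dot u(s)\|_s\le C\varrho\,e^{-\mathrm{dist}(s,\mathcal E)/4}\qquad(s_0\le s\le s_1).$$

*Proof:* Put $Q=(I+e^sJ)^{-1}$, $Z=2Q-I$, $v=\dot u$ and $B=D^2F_s[v,\cdot]$. Differentiation gives
$$v=Q(u-\mathbf 1),\qquad \dot Q=-Q(I-Q)-QBQ,\qquad \dot v=Zv-QBv.$$
For every vector $a$ we have $\|Qa\|_s,\|Q^Ta\|_s\le\|a\|$, and
$$4e^s|Qa|^2=a^T(I-Z^TZ)a,\qquad4e^s|Q^Ta|^2=a^T(I-ZZ^T)a.$$
Thus $\|Z\|\le1$. Also $\|v\|_s^2=v^T(u-\mathbf 1)\le\varrho\|v\|\le\varrho^2$. By (4.1),
$$\|QBQ\|\le12\varrho,\qquad\|QBv\|\le12\varrho\|v\|.\tag{4.2}$$

Define
$$\theta(s)=\operatorname{tr}Q(I-Q)=\tfrac14\operatorname{tr}(I-Z^TZ)+\tfrac18\|Z-Z^T\|_F^2.$$
Both terms on the right are nonnegative. For the unit vectors $e_j$, the sums $\sum_je^s|Qe_j|^2$ and $\sum_je^s|Q^Te_j|^2$ are therefore at most $\theta$. Likewise $e^s|v|^2\le\varrho^2\theta$.

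Applying (3.2) to each term $(Q^Te_j)^TB\,Qe_j$ gives
$$|\operatorname{tr}QBQ|\le12\varrho\sqrt d\,\theta\le\theta/2.$$
Hence $\operatorname{tr}\dot Q\le-\theta/2$. Since $0\le\operatorname{tr}Q\le d$, we get $\int_{s_0}^{s_1}\theta\le2d$. Moreover $|\dot\theta|=|\operatorname{tr}\dot QZ|\le d$.

Fix a small constant $\theta_0$. Let $\mathcal E$ consist of $s_0$, $s_1$ and a maximal 1-separated subset of $\{s:\theta(s)\ge\theta_0\}$. The last two bounds give $|\mathcal E|=O(d^2)$.

Where $\theta<\theta_0$, the matrices $Z-Z^T$ and $I-Z^2$ have norm $O(\sqrt{\theta_0})$. Thus $\|\dot Z\|=O(\sqrt{\theta_0}+\varrho)$. By (4.2), the function $\phi=v^TZv$ then satisfies
$$\dot\phi=\big(2+O(\sqrt{\theta_0}+\varrho)\big)\|v\|^2\ge\|v\|^2\ge|\phi|.$$

Let $\Delta=\mathrm{dist}(s,\mathcal E)$. We may assume $\Delta\ge3$. The last inequality holds on $[s-\Delta+1,s+\Delta-1]$. On this interval a positive value of $\phi$ grows exponentially forwards, and a negative value grows exponentially in magnitude backwards. Since $|\phi|\le\varrho^2$, it follows that
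$$\int_s^{s+1}\|v\|^2\le\phi(s+1)-\phi(s)\le C\varrho^2e^{-\Delta}.$$
As $\|\dot v\|\le2\|v\|$, we obtain $\|v(s)\|\le C\varrho e^{-\Delta/2}$. Now use $\|v\|_s^2\le\varrho\|v\|$. □

**Theorem 3.** Algorithm 1 stops after $(n+m+\kappa)^{O(1)}$ operations. It returns either a point satisfying (3.1), or a vector $\zeta$ with
$$\varrho/6\le\|\zeta\|\le2\varrho,\qquad\sum_i\zeta_i(y_i^*/\hat y_i-1)\ge\tfrac12\|\zeta\|^2.\tag{4.3}$$

*Proof:* (Number of operations) The map $F_s$ is 1-strongly monotone. An accepted point at a time $s\le s_1$ is therefore within $\eta$ of $u(s)$.

For $s>s_1$, the vector $F_s(u(s_1))$ is a negative multiple of $u(s_1)-\mathbf 1$. Strong monotonicity then shows that an accepted point with $\|u-\mathbf 1\|\le\varrho/2$ is within $\eta$ of $u(s_1)$. Thus every acceptance after $s_1$ stops the algorithm.

Suppose Step 3 is entered at time $s$, and let $\Delta=\mathrm{dist}(s,\mathcal E)$. Then $\|u(s)-\mathbf 1\|\le\varrho/4$. Since $\|\dot u\|\le\|u-\mathbf 1\|$, we have $s+\log2\le s_1$.

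Let $s'=s+l$ with $l\le\max(\log2,\Delta/10)$. By Property 5, the path from $u(s)$ to $u(s')$, measured in the local norms for $s'$, has length at most
$$C\varrho\,l\,e^{l/2-(\Delta-l)/4}=O(\varrho).$$
The error $\eta$ in the current point adds at most $2\Theta\eta$ to its local distance from $u(s')$. For small $c_0$, Property 4 applies and this trial is accepted.

Each iteration therefore advances by at least $\max(\log2,\Delta/20)$. There are $O(\log\log\Theta)=O(\kappa)$ iterations between consecutive points of $\mathcal E$, and each iteration uses $O(\kappa^2)$ Newton steps.

(Validity) If $y$ is returned, then $\|\hat T(u)\|\le1/\Theta$, which gives (3.1). If $\zeta$ is returned, it is within $\eta$ of $u-\mathbf 1$. Monotonicity gives $\zeta^T(y^*/\hat y-u)\ge0$, and (4.3) follows. □

**Proposition 1.** Let $y^0\in[M^{-101},M^{101}]^d$. Put $X_0=1$ and $X_i=y_i^*/y_i^0$ for $1\le i\le d$. With $O(d^4)$ calls of Algorithm 1 we obtain either a point satisfying (3.1), or an index $k\in\{0,\dots,d\}$ with $X_k\le\frac1{64}\max_iX_i$.

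*Proof:* Let $A=1280d^2$. Start with $a_0=10d^2$ and $a_i=1$ for $i\ge1$. While every $a_i<A$, call Algorithm 1 with $\hat y_i=y^0_i/a_i$. If it returns a point, stop. If it returns $\zeta$, set
$$a_i\leftarrow a_i(1-\zeta_i/4)\quad(i\ge1),\qquad a_0\leftarrow a_0+\tfrac14\sum_i\zeta_i+\tfrac18\|\zeta\|^2.$$

By (4.3), $\sum_{i=0}^da_iX_i$ does not increase. The quantity $a_0+\sum_{i\ge1}\log a_i$ increases by at least $\|\zeta\|^2/16$. So there are $O(A/\varrho^2)=O(d^4)$ calls, and by the choice of $M$ every $\hat y$ is in the permitted range.

At the end some $a_k\ge A$, and $a_0\ge10d^2-d\log(2A)\ge0$. Hence $AX_k\le(10d^2+d)\max_iX_i$. □

## 5. Algorithm 2 for Searching the Orders of Magnitude

The notation of this section is independent of the preceding ones. Let $N,\Lambda\ge2$ be integers. A *query* is a vector $\bar p\in[-1,\Lambda+1]^N$, and an *answer* is an index $k$. The answer is *valid for* $z\in[0,\Lambda]^N$ if
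$$z_k-\bar p_k\le\max_i(z_i-\bar p_i)-3.$$

**Theorem 4.** Algorithm 2 below asks rational queries adaptively and uses $(N+\log\Lambda)^{O(1)}$ bit operations. Whatever the answers are, there is no $z\in[0,\Lambda]^N$ for which all of them are valid.

### 5.1 The algorithm

Fix absolute constants in the following order:

- $\beta=10^{-3}$, $\gamma=\beta/100$, $\varepsilon=\beta\gamma/100$ and $K=\log(2/\varepsilon)$;
- an integer $q$ with $(15/16)^{q-1}\le\gamma/10$, and $G_0=2K+2^{q+7}/\beta$;
- a multiple $r$ of 1000 with $\beta\gamma r/4\ge G_0$, and $b=\beta r$.

The numbers $G_j=G_0+3rj$ satisfy
$$G_{j+1}-2K-2r\ge G_j,\qquad b(G_j-2K)-2r\ge G_{j+1}.\tag{5.1}$$

Let $D$ be the least odd integer above $10^4\log(3N)$. One *round* traverses the complete $r$-ary tree of depth $D$, which has $N^{O(1)}$ nodes. Every node except the root receives a *probe* in $[-1,\Lambda+1]^N$. The probes on the path to a node of depth $d$ are written $p^1,\dots,p^d$. At a leaf we ask their coordinatewise median $\bar p$.

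**Words.** For a node $v$ of depth $d$, an index $k$ and a word $w\in\{1,b\}^{D-d}$, define $X(v,k,w)$ as follows. At a leaf it is $\bar p_k$ if the answer is $k$, and $+\infty$ otherwise. At any other node, write $w=w_1w'$. Then $X(v,k,w)$ is the $w_1$-th smallest of the numbers $X(v',k,w')$ over the children $v'$.

Let $\mathrm{ex}(w)$ be the maximum of
$$2(\text{number of ones})-(\text{length})/16$$
over all prefixes of $w$, including the empty one. Call $w$ *regular* if $\mathrm{ex}(w)=0$.

**Agents.** At depth $d$ there are $N$ *index agents* $k$, and a continuum of *tuple agents* $e=(i,\xi,a)$, where
$$i\in\{1,\dots,N\}^q,\qquad\xi\in[0,\Lambda+1]^q,\qquad a\in\{*,0,1,\dots,d\}.$$
A tuple agent is *free* if $a=*$. Otherwise it has a *threshold*: $t(e)=0$ if $a=0$, and $t(e)=\max(0,\xi_q-p^a_{i_q})$ if $a\ge1$. Such an agent *backs* $k$ at a probe $p$ if $\max_{s<q}(\xi_s-p_{i_s})>t(e)$ and the first maximizing position $s$ has $i_s=k$.

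Every agent $e$ has two *successors* $e',e''$ at a child node. For a free agent they are $(i,\xi,*)$ and $(i,\xi,d+1)$. For any other agent both are $e$ itself.

Agents hold nonnegative wealth $W(e)$, which for tuple agents is a density in $\xi$. Let $\varphi(x)=\min(1,\max(0,x+1))$, and let $U_k(p)$ be the total wealth of the agents backing $k$ at $p$. The *imbalance* of $p$ is
$$\sum_k|U_k(p)-W(k)\varphi(p_k)|.$$

**[Procedure Visit$(v,W)$]**

*Step 1:* If $v$ is a leaf, ask its query and return the multiplier $\mu_v\equiv1$. Otherwise carry out Steps 2–4 for each child $v'$ in turn.

*Step 2:* Give $v'$ a probe $p$ with imbalance at most $1/S$. Here $S$ is the total number of nodes in all rounds.

*Step 3:* Form the wealth $W'$ in which every agent $e$ contributes $\varepsilon W(e)$ to each of its two successors. Call Visit$(v',W')$ to obtain $\mu_{v'}$.

*Step 4:* Let $A=\{k:X(v',k,w)\le p_k\text{ for some regular }w\}$. Define the payoff $\pi(e)$ by the table, and put $\pi(e)=0$ for all other agents.

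| | $k\in A$ | $k\notin A$ |
|---|---|---|
| tuple agent backing $k$ | $-1/2$ | $\gamma$ |
| index agent $k$ | $\varphi(p_k)/2$ | $-\gamma\varphi(p_k)$ |

Multiply $W(e)$ by
$$\Phi(e)=1-2\varepsilon+\pi(e)+\varepsilon\mu_{v'}(e')+\varepsilon\mu_{v'}(e'').$$

*Step 5:* Return $\mu_v$, the product of the $r$ factors $\Phi$.

**[Algorithm 2]** Spread wealth 1 uniformly over the tuple agents at the root. Then perform $\lceil2q\log(\Lambda+1)\rceil+2$ rounds. In each round, set the wealth of every index agent to $1/N$, call Visit at the root, and divide the resulting wealth of the tuple agents by 3.

The Appendix shows that Step 2 is always possible and that the bit cost is polynomial.

### 5.2 Validity

We show that every round produces an index $k$ and a word $w$ with few ones such that $X(\text{root},k,w)\le0$. This forces a gain for the tuple agents who guess $z$ correctly. Since total wealth is bounded, it cannot happen in every round.

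**Property 6.** At the end of the root call, total wealth is at most 3.

*Proof:* The wealth-weighted sum of the payoffs at a probe is at most its imbalance. The remaining terms of $\Phi$ transfer wealth to the child and back. A round therefore increases total wealth by at most 1. By induction it starts with at most 2. □

Put $\psi(\mu)=\log(1+\varepsilon\mu/2)$, so that $\psi(\mu)\ge\max(0,\log\mu-K)$. Since $e^{-1}\le1-2\varepsilon+\pi\le2$,
$$\log\Phi(e)\ge\log(1-2\varepsilon+\pi(e))+\max\{\psi(\mu_{v'}(e')),\psi(\mu_{v'}(e''))\},\tag{5.2}$$
and the first term is at least $-1$.

We say that a leaf *supports* $(k,\text{empty word})$ if its answer is $k$. A node supports $(k,1w')$ if some child supports $(k,w')$. It supports $(k,bw')$ if at least $2b$ children do.

**Property 7.** The root supports a pair $(k,w)$ in which $w$ has at most $D/250$ ones.

*Proof:* Choose the letters independently, each equal to 1 with probability $2\beta$. Let $P_v(k)$ be the probability that $v$ supports $(k,w)$. If exactly $l$ children support $(k,w')$, the conditional probability given $w'$ is
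$$2\beta\,\mathbf 1[l\ge1]+(1-2\beta)\,\mathbf 1[l\ge2\beta r]\ge l/r.$$
Thus $P_v(k)$ is at least its average over the children. Hence $\sum_kP_v(k)\ge1$ at every node, and some $k$ has $P_{\rm root}(k)\ge1/N$. By Chernoff's bound, more than $4\beta D$ ones occur with probability at most $e^{-2\beta D/3}<1/N$. □

**Property 8.** For this pair, $X(\text{root},k,w)\le0$.

*Proof:* Write $w^{(d)}=w_{d+1}\cdots w_D$. Put $j_0=\lceil\log(3N)\rceil$. Let $j_{d+1}=j_d+1$ if $w_{d+1}=1$, and $j_{d+1}=\max(j_d-1,0)$ otherwise. Call level $d+1$ *counted* if $w_{d+1}=b$, $j_d=0$ and $w^{(d+1)}$ is regular.

An irregular suffix begins with an interval in which the ones have density above $1/32$. Choosing such intervals greedily from left to right shows that there are at most $32D/250$ irregular suffixes. So at most $j_0+34D/250<D/2$ levels are uncounted.

We prove the following claim by induction from the leaves.

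*Let $v$ have depth $d$ and support $(k,w^{(d)})$. Let $\tau\ge0$ be at least $p^l_k$ for every counted level $l\le d$. If $X(v,k,w^{(d)})>\tau$, then $\log\mu_v(k)\ge G_{j_d}$.*

At a leaf the hypothesis is impossible, because the median $\bar p_k$ is at most $\tau$.

If $w_{d+1}=1$, some supporting child has $X>\tau$. The claim for that child, (5.2) and the first inequality of (5.1) give the result.

If $w_{d+1}=b$, at least $b$ supporting children have $X>\tau$. When the level is uncounted, apply the claim to them with the same $\tau$ and use the second inequality of (5.1).

When the level is counted, consider one of these children, with probe $p$.

- If its value $X$ exceeds $\max(\tau,p_k)$, the claim applies to it with this larger bound. Then $\log\Phi(k)\ge G_0-K-1\ge1/3$.
- Otherwise $0\le\tau<X\le p_k$. Then $k\in A$ and $\varphi(p_k)=1$, so again $\log\Phi(k)\ge1/3$.

Every child has $\log\Phi(k)\ge-2\gamma$. The total is at least $b/3-2\gamma r\ge G_0$, which proves the claim.

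At the root take $\tau=0$. Property 6 gives $\log\mu_{\rm root}(k)\le\log(3N)<G_{j_0}$, so $X(\text{root},k,w)\le0$. □

Now suppose that all answers are valid for some $z$, and fix $\omega\in[0,1]^q$. From here on we consider only tuple agents with $\xi_s=z_{i_s}+\omega_s$, and write them as $(i,a)$.

A *test* at $v$ consists of a positive probability vector $\rho$ on the indices, a label $a\ne*$ and an index $h$. All agents $(i,a)$ with $i_q=h$ have the same threshold $t$. The *gain* of the test is
$$\Gamma_v=\mathbb E\log\mu_v((i_1,\dots,i_q),*)+\mathbb E\log\mu_v((i_1,\dots,i_{q-1},h),a),$$
where the $i_s$ are independent with law $\rho$. Let $n_l$ be the number of probes $p$ on the path to $v$ with $z_l-p_l>t$.

**Property 9.** Consider a test at a node $v$ of depth $d$, a word $w$ of length $D-d$ and an integer $j\ge0$. Suppose that
$$n_l+j+\mathrm{ex}(w)\le\log_2(N\rho_l)+d/4+D/8\quad\text{for all }l,\tag{5.3}$$
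$$X(v,k,w)\le z_k-t+2\quad\text{for some }k.\tag{5.4}$$
Then $\Gamma_v\ge G_j$.

*Proof:* We use induction from the leaves. At a leaf, (5.3) gives $n_l<D/2$ for every $l$, so $\max_l(z_l-\bar p_l)\le t$. A valid answer $k$ then has $\bar p_k\ge z_k-t+3$, and (5.4) is impossible.

At any other node write $w=w_1w'$. At least $w_1$ children satisfy (5.4) for $w'$; call them *witnesses*. The gain is a sum of one contribution per child, and by (5.2) each contribution is at least $-2$.

(Case a) $w_1=1$. Then $\mathrm{ex}(w')\le\mathrm{ex}(w)-2+1/16$. At a witness, (5.3) holds for the same test with $w'$ and $j+1$. Hence $\Gamma_v\ge G_{j+1}-2K-2r\ge G_j$.

(Case b) $w_1=b$ and $j\ge1$. Then $\mathrm{ex}(w')\le\mathr{ex}(w)+1/16$, and (5.3) holds at every witness for the same test with $w'$ and $j-1$. Hence $\Gamma_v\ge b(G_{j-1}-2K)-2r\ge G_j$.

(Case c) $w_1=b$ and $j=0$. Fix a child $v'$ with probe $p$, and put $u=z-p$. Let $\theta_1\le\theta_2$ be the least numbers with $\rho\{u>\theta_1\}\le1/8$ and $\rho\{u>\theta_2\}\le1/16$. Each of the sets $\{u\ge\theta_2\}$ and $\{\theta_1\le u\le\theta_2\}$ has mass above $1/16$.

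Obtain $\rho'$ by doubling $\rho$ on $\{u>\theta_1\}$ and normalizing. Then $\rho'\le2\rho$ and
$$\log_2\rho_l'\ge\log_2\rho_l+\mathbf 1[u_l>\theta_1]-\log_2(9/8).$$
Note that $\log_2(9/8)+1/16<1/4$. So (5.3) holds at $v'$, with $j=0$, for every test with measure $\rho'$ and threshold at least $\max(t,\theta_1)$. It holds both for $w'$ and for every regular word. There are four possibilities.

(i) $\theta_1\le t$, and (5.4) holds at $v'$ for $w'$ or for some regular word. Apply the induction hypothesis with $\rho'$ and the old label and index. Since $\psi\ge0$, replacing $\rho'$ by $\rho$ in an expectation of $\psi$ loses a factor of at most $2^q$. The contribution is at least $2^{-q}(G_0-2K)-2\ge1$.

(ii) $\theta_1\le t$, and (i) does not apply. Then $v'$ is not a witness. An agent with threshold $t$ who backs $k$ has $p_k<z_k-t+1$, so $k\in A$ would put us in (i). No agent in the test has a negative payoff. The contribution is at least $2\log(1-2\varepsilon)\ge-6\varepsilon$.

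(iii) $\theta_1>t$, and some $k\in A$ has $u_k\ge\theta_2-1$. For each $h'$ with $\theta_1\le u_{h'}\le\theta_2$, the test $(\rho',d+1,h')$ has threshold $t'=u_{h'}+\omega_q\in[\theta_1,\theta_2+1]$. Since $p_k\le z_k-t'+2$, it satisfies (5.4) for a regular word, and its gain is at least $G_0$.

Both kinds of agents in these tests are successors of free agents at $v$. In (5.2), replace the maximum by the average, and restrict $i_q$ to such indices $h'$. The contribution is at least
$$\tfrac12\cdot\tfrac1{16}\cdot2^{-q}(G_0-2K)-2\ge1.$$

(iv) $\theta_1>t$, and (iii) does not apply. With probability at least $1-\gamma/10$, one of $i_1,\dots,i_{q-1}$ lies in $\{u\ge\theta_2\}$. The agent with threshold $t$ then backs an index $k$ with $u_k\ge\theta_2-1$, and earns $\gamma$. The contribution is at least
$$-3\varepsilon+(1-\gamma/10)\log(1-2\varepsilon+\gamma)-\gamma/10\ge\gamma/2.$$

Thus every witness contributes at least $\gamma/2$, and every child at least $-6\varepsilon$. Hence $\Gamma_v\ge b\gamma/2-6\varepsilon r\ge\beta\gamma r/4\ge G_0$. □

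*Proof of Theorem 4:* Suppose that all answers are valid for $z$. In each round, take the root test with uniform $\rho$, label 0 and any $h$. The pair from Properties 7 and 8 has $\mathrm{ex}(w)\le D/125$ and satisfies (5.4). By Property 9 the gain is at least $G_0$, for every $h$ and $\omega$.

Let $\Psi$ be the average of $\log W(i,*)+\log W(i,0)$ over all $i$ and all $\omega\in[0,1]^q$. Initially $\Psi=-2\log(2N^q(\Lambda+1)^q)$. Each round increases it by at least $G_0-2\log3>1$.

Between rounds the tuple agents hold wealth at most 1, so Jensen's inequality gives $\Psi\le-2\log N^q$. This is impossible after $\lceil2q\log(\Lambda+1)\rceil+2$ rounds. □

## 6. Main Algorithm for Solving P′

We return to the notation of Sections 2–4.

**[Algorithm 3]**

*Step 1:* Compute $M$ by repeated squaring. Start Algorithm 2 on the index set $\{0,\dots,d\}$ with $\Lambda=100\log_2M$.

*Step 2:* For each query $\bar p$, apply Proposition 1 to $y_i^0=2^{\lfloor\bar p_i\rfloor-\lfloor\bar p_0\rfloor}$. If it gives a point $y$, output $x(y)$ and terminate. Otherwise give its index to Algorithm 2 as the answer.

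*Proof of Theorem 1:* (Validity) Put $z_0=\Lambda/2$ and $z_i=\Lambda/2+\log_2y_i^*$. By Property 1, $z\in[0,\Lambda]^{d+1}$. The factor 64 in Proposition 1 is a margin of 6 in binary logarithms, and rounding the query loses less than 1. So every answer is valid for $z$.

By Theorem 4, Algorithm 2 cannot run to completion. Some call therefore gives a point satisfying (3.1), and Property 2 applies.

(Number of operations) We have $\log\Lambda=O(\kappa+\log m)$. Each $y_i^0$ is computed by repeated squaring in $O(\log\Lambda)$ operations. The bound follows from Theorems 3 and 4 and Proposition 1. □

For Theorem 2 we use the following consequence of quantifier elimination [2] and Cauchy's root bound.

> Let a subset of $\mathbb R$ be defined by an existential formula of length $L$, whose polynomials have integer coefficients and degree at most 4. Then every nonzero boundary point has absolute value strictly between $2^{-2^{L^C}}$ and $2^{2^{L^C}}$.

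The inequality $g_i(x)\le t$ means $\ell_i(x)\le t$ and $v_i(x)\le(t-\ell_i(x))^2$. A number given by a circuit is described with one variable per gate. So the bound applies to all the sets used below.

*Proof of Theorem 2:* Apply the bound to $\{t:\|x\|^2\le t\text{ for some feasible }x\}$. It gives a number $B$, obtained by polynomially many squarings, such that a feasible problem has a feasible point of norm at most $B$. Add the constraint $g_0(x)=\|x\|-B\le0$.

The value $\min_x\max_ig_i(x)$ is now attained, and it is positive exactly when P′ is infeasible. By a second application of the bound, a positive value exceeds $1/M$, where $M=2^{2^\kappa}$ and $\kappa=L^{O(1)}$. Take $M$ large enough to bound $B$ and the data as well. By Theorem 1, P′ is feasible if and only if the output satisfies $\max_ig_i(x)\le1/M$. This is tested by squaring.

Let $\mu^*$ be the supremum of a feasible problem. The bound also gives a number $B'$, again obtained by polynomially many squarings, such that a finite $\mu^*$ satisfies $|\mu^*|<B'$, and either $\mu^*=\mu$ or $|\mu^*-\mu|>1/B'$. The remaining questions are settled by three feasibility tests, with the added constraints $c^Tx\ge B'$, $c^Tx\ge\mu+1/B'$ and $c^Tx\ge\mu-1/B'$ respectively. □

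## 7. An Example

Let $\zeta_1,\zeta_2$ be independent standard normal variables, and let $\alpha$ be the level whose quantile is 1. Then
$$\mathrm{Prob}\{2\zeta_1x_i+\zeta_2(x_{i+1}-1)\le x_{i+1}+1\}\ge\alpha$$
is equivalent to $x_{i+1}\ge x_i^2$. With $x_1\ge2$, the minimum of $x_n$ is $2^{2^{n-1}}$, and the last standard deviation is as large. Even the logarithm of the parameter $R$ can thus be exponential in the input length. For this reason Theorem 4 must be polynomial in $\log\Lambda$.

The same constraints give the lower bound, by the argument of Tarasov and Vyalyi [17].

*Proof of the Corollary:* A computation with polynomially many operations on rational input can be simulated in polynomial bit time with a PosSLP oracle [1]. Theorem 2 therefore gives one reduction.

Conversely, use the identity $2xy=(x+y)^2-(x^2+y^2)$ gate by gate. It expresses the value of a circuit as $Y_1-Y_2$, where $Y_1$ and $Y_2$ are computed from 0 and 1 by polynomially many additions, halvings and squarings.

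Replace each gate equation by the inequality "output $\ge$ expression". Then $Y_j$ is the attained minimum of a strictly feasible second-order cone program, and the dual program attains the same value. Thus $Y_1\le Y_2$ exactly when some feasible point of the first program has an objective value at most that of some feasible point of the second program's dual. This is one second-order cone feasibility problem. □

## 8. Conclusion

The parametric approach of [10] extends to any number of normal chance constraints. For rational deterministic equivalents it gives exact decisions in polynomially many arithmetic operations.

The result has three limits. First, intermediate numbers may have exponentially many digits. By the Corollary, a polynomial bound on bit operations exists if and only if PosSLP has one. Second, Theorem 2 requires rational matrices $V_i$, as happens when the covariances and the squared quantiles are rational. For other probability levels, Theorem 1 applies with the $V_i$ supplied as real inputs. Third, the exponent obtained in Section 5 is far too large for computation.

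A practical exponent, joint chance constraints, and semidefinite constraints with blocks of order three or more remain for further study.

## Appendix. Computation of the Probes

We use the notation of Section 5. Let the first sum below range over all $i$ and all labels $a\ne*$, and put
$$F(p)=\sum\int W(e)\Big(\max_{s<q}(\xi_s-p_{i_s})-t(e)\Big)_+d\xi+\sum_kW(k)\int_{-1}^{p_k}\varphi(x)\,dx.$$
This function is convex. Ties have measure zero, so
$$\partial F/\partial p_k=W(k)\varphi(p_k)-U_k(p).$$
The derivative is nonpositive for $p_k\le-1$ and nonnegative for $p_k\ge\Lambda+1$. Hence $F$ attains its global minimum in $[-1,\Lambda+1]^N$. The imbalance of $p$ is $\|\nabla F(p)\|_1$.

For fixed $i$ and $a$, every density and multiplier is constant on the cells cut out by the hyperplanes
$$\xi_s=p_{i_s},\qquad\xi_s-p_{i_s}=\xi_{s'}-p'_{i_{s'}}\quad(s\ne s'),$$
where $p$ and $p'$ range over the earlier probes. There are polynomially many hyperplanes, and the dimension $q$ is fixed. So the cells can be listed and triangulated in polynomial time.

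Each factor $\Phi$ is at most $2\max(1,\sup\mu_{v'})$. By induction, all multipliers and densities are at most $2^{O(S)}$, however the probes were rounded. It follows that $\nabla F$ has a Lipschitz constant $L_F$ with $\log L_F=O(S+\log N+\log\Lambda)$. Since
$$\|\nabla F(p)\|^2\le2L_F\,(F(p)-\min F),$$
it suffices to minimize $F$ to polynomially many binary places and to round the result to a dyadic grid fixed in advance.

With this grid, the values of the wealth and multipliers have a common denominator of polynomial length, because each probe introduces only one further factor of polynomial length. Thus $F$ can be evaluated exactly at a rational point in polynomial time, by integrating affine functions over polytopes of dimension $q$. The ellipsoid method for convex minimization over a box [8] then carries out Step 2 in polynomial bit time. □
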